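\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Condition}[Theorem]{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\textbf{A short proof of stabilization of highly nonlinear hybrid stochastic delay equations by intermittent sampled feedback, under a corrected sampling bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lan, Meng and Wang recently gave a criterion for moment exponential stabilization of hybrid stochastic delay equations by a periodically intermittent Lipschitz feedback that samples both the state and the mode. It assumes polynomial growth, Khasminskii and Lyapunov inequalities, a short observation interval and a long control width. We give a short proof, which replaces their discontinuous Lyapunov functional by a direct estimate of the control error, Fubini's theorem and one Gronwall argument. Their printed bound on the observation interval needs a correction: we show by example that it is insufficient for some admissible constants. Our theorem covers the corrected bound for all admissible constants, and the printed bound once one freely reducible constant is taken below an explicit value.
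\end{abstract}

\noindent\textbf{MSC 2010:} 60H10, 93E15.

\noindent\textbf{Key words:} hybrid stochastic delay equations; superlinear coefficients; sampled state and mode; intermittent control; exponential stability.

\section{Introduction}

Stochastic equations with Markovian switching model systems whose parameters jump at random times. A controller for such a system usually sees it only at discrete instants, and may be switched off part of the time. One then wants to know how often to observe, and how long to act, in order to obtain stability.

Mao \cite{Mao} began the study of stabilization of these equations from discrete observations. You et al.\ \cite{You} improved the observation interval by means of Lyapunov functionals, and Fei et al.\ \cite{Fei} extended the theory to superlinear coefficients. Dong and Mao \cite{DM} allowed non-differentiable delays. When the mode is sampled too, the controller may act in the wrong mode; this is treated in \cite{LMMY,LDM}.

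For intermittent control, \cite{Jiang} uses a comparison argument and \cite{LXF} uses Lyapunov functionals. Functionals are avoided, under other hypotheses, by the Razumikhin method of \cite{XM1,XM2}. The recent paper \cite{Sun} uses a Halanay inequality to obtain sampled-data stability with high probability. Lan, Meng and Wang \cite[Theorem 4.5]{LMW} combine superlinear coefficients, a variable delay, sampled state and mode, and periodic intermittence. We know of no other proof of their theorem. They use a functional that jumps whenever the control is switched, cut each phase into blocks of the length of the maximal delay, and link the phases by two coupled sequences. A further recursion gives bounded moments.

This note reproves their theorem without these devices. First, existence and bounded moments follow from one absorption argument, for every observation interval. Second, the errors of state sampling and mode sampling are bounded together in Lemma \ref{error}. Third, It\^o's formula is applied once, on all of $[0,t]$, to an ordinary Lyapunov function. No result of \cite{LMW} is used.

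One point of the statement has to change. A coefficient is miscopied in \cite[(4.28)]{LMW}, and the theorem is false if its sampling bound is used with arbitrary admissible constants (Section 5). We prove it for all admissible constants under the bound obtained by correcting that coefficient. We also prove it under the printed bound when the constant $\gamma_2$, which may always be decreased, is chosen small enough (Corollary \ref{cor}). Our range of control widths and our decay rate include those of the corrected argument of \cite{LMW}, with an explicit value for a constant left unspecified there (Remark \ref{compare}).

Several ingredients are borrowed. The Lyapunov function and the conditions on it are those of \cite{LMW}, which follow \cite{Fei,DM}. Lemma \ref{lag} is from \cite{DM}. Direct estimates of the sampling increment go back to \cite{Mao}, and the holding time bound for the mode is used in \cite{LMMY}. Our use of Fubini's theorem is the integrated form of the usual double integral functional. Paying for each activation of the control with earlier dissipation is an idea of \cite{LMW}, and Gronwall's inequality with jumps is classical \cite{SP}.

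Section 2 gives the setting and Section 3 the moment bound. Section 4 proves the main theorem and compares it with \cite{LMW}. Section 5 contains the examples, and Section 6 concludes.

\section{Model description and Assumptions}

Let $B$ be an $m$-dimensional Brownian motion. Let $r$ be an independent right-continuous Markov chain on $S=\{1,\dots,N\}$ with generator $(\gamma_{ij})$, and put $\nu=\max_i|\gamma_{ii}|$. We work with the augmented filtration $\{\mathcal F_t\}$ generated by $B$ and $r$. We write $|\cdot|$ for the Euclidean or trace norm, $\|\cdot\|$ for the supremum norm, and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$.

Fix $\tau,\delta,T>0$, $\theta\in(0,T]$ and a Borel function $h:\R_+\to[0,\tau]$. Put
\[
v(t)=\lfloor t/\delta\rfloor\delta,\qquad I(t)=\sum_{n\ge0}\mathbf 1_{[nT,nT+\theta)}(t),
\]
and write $x_h(t)=x(t-h(t))$, $x_v(t)=x(v(t))$. The controlled equation in $\R^d$ is
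\begin{equation}\label{sys}
\begin{aligned}
dx(t)&=\big[f(x(t),x_h(t),r(t),t)+I(t)u(x_v(t),r(v(t)),t)\big]dt\\
&\quad+g(x(t),x_h(t),r(t),t)\,dB(t),
\end{aligned}
\end{equation}
with Borel coefficients and initial data $\xi\in C([-\tau,0];\R^d)$, $r(0)=r_0$. The following assumptions are those of \cite{LMW}.

\begin{Assumption}\label{A1}
With $\mathrm{Leb}$ denoting Lebesgue measure,
\[
h^*:=\limsup_{\Delta\downarrow0}\,\sup_{s\ge-\tau}\frac{\mathrm{Leb}\{t\ge0:\ t-h(t)\in[s,s+\Delta)\}}{\Delta}<\infty .
\]
\end{Assumption}

\begin{Assumption}\label{A2}
The functions $f,g$ are locally Lipschitz in $(x,y)$, uniformly in $(i,t)$. For some $K>0$, $q_1>1$ and $q_2,q_3,q_4\ge1$,
\begin{align*}
|f(x,y,i,t)|&\le K(|x|+|y|+|x|^{q_1}+|y|^{q_2}),\\
|g(x,y,i,t)|&\le K(|x|+|y|+|x|^{q_3}+|y|^{q_4}).
\end{align*}
\end{Assumption}

\begin{Assumption}\label{A3}
There are positive constants $p,q,K',\alpha_1,\alpha_2$ such that $q>p+q_1-1\ge2\max_jq_j$,
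\[
x^Tf(x,y,i,t)+\frac{q-1}2|g(x,y,i,t)|^2\le K'(|x|^2+|y|^2)-\alpha_1|x|^p+\alpha_2|y|^p,
\]
and
\begin{equation}\label{alpha}
\alpha_1>\alpha_2\,\frac{q-2+ph^*}{p+q-2}.
\end{equation}
\end{Assumption}

In \cite{LMW}, (\ref{alpha}) is a hypothesis of Theorem 3.1 and is inherited by Theorem 4.5. Note that $p\ge q_1+1>2$.

\begin{Assumption}\label{A4}
For some $L>0$, $|u(x,i,t)-u(\bar x,i,t)|\le L|x-\bar x|$ and $u(0,i,t)=0$.
\end{Assumption}

\begin{Lemma}\label{lag}
Under Assumption \ref{A1}, for every Borel function $\varphi\ge0$ and all $\lambda,t\ge0$,
\[
\int_0^te^{\lambda s}\varphi(s-h(s))\,ds\le h^*e^{\lambda\tau}\int_{-\tau}^te^{\lambda s}\varphi(s)\,ds .
\]
\end{Lemma}
\textbf{Proof.} Cut an interval $[a,b)\subset[-\tau,\infty)$ into $k$ equal parts and let $k\to\infty$. This shows that its preimage under $s\mapsto s-h(s)$ has measure at most $h^*(b-a)$. So the image of Lebesgue measure under this map is at most $h^*\,\mathrm{Leb}$. Now use $e^{\lambda s}\le e^{\lambda\tau}e^{\lambda(s-h(s))}$. \hfill$\Box$

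\section{$q$-th moment boundedness}

\begin{Theorem}\label{bdd}
Under Assumptions \ref{A1}--\ref{A4}, for all $\delta,T,\theta$ and all initial data, (\ref{sys}) has a unique global solution, and $\sup_{t\ge0}\E|x(t)|^q<\infty$.
\end{Theorem}
\textbf{Proof.} The local Lipschitz conditions give a unique maximal local solution by the usual truncation \cite{MY}. For $k>\|\xi\|$, let $\sigma_k$ be the first time that $|x(t)|\ge k$. Put
\[
\rho=p+q-2,\qquad \bar\alpha_1=q\alpha_1-q\alpha_2\frac{q-2}{\rho},\qquad \bar\alpha_2=q\alpha_2\frac p\rho .
\]
Then (\ref{alpha}) says $\bar\alpha_1>h^*\bar\alpha_2$, so there is $\lambda>0$ with $\bar\alpha_1-\lambda\ge h^*e^{\lambda\tau}(\bar\alpha_2+\lambda)$. The drift of $e^{\lambda t}|x(t)|^q$ is at most $e^{\lambda t}$ times
\begin{align*}
&\lambda|x|^q+q|x|^{q-2}\big[K'(|x|^2+|x_h|^2)-\alpha_1|x|^p+\alpha_2|x_h|^p+L|x||x_v|\big]\\
&\qquad\le c_1+\frac\lambda2|x_v|^q-(\bar\alpha_1-\lambda)|x|^\rho+(\bar\alpha_2+\lambda)|x_h|^\rho
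\end{align*}
for some constant $c_1$, by Young's inequality and because $\rho>q$. Integrate up to $t\wedge\sigma_k$. By Lemma \ref{lag}, applied pathwise, the last two terms together contribute at most a constant depending on $\xi$.

Let $M_k=\sup_{s\ge0}\E[|x(s)|^q\mathbf 1_{\{s<\sigma_k\}}]\le k^q$. Since $s<\sigma_k$ implies $v(s)<\sigma_k$, we obtain
\[
\E\big[e^{\lambda(t\wedge\sigma_k)}|x(t\wedge\sigma_k)|^q\big]\le e^{\lambda t}\big(c_2+\tfrac12M_k\big),
\]
with $c_2$ independent of $k$ and $t$. Restricting the expectation to $\{t<\sigma_k\}$ gives $M_k\le c_2+M_k/2$, so $M_k\le2c_2$. Restricting it to $\{\sigma_k\le t\}$ then gives $k^qP(\sigma_k\le t)\le2c_2e^{\lambda t}$. Hence $\sigma_k\to\infty$ almost surely, and $\E|x(t)|^q\le2c_2$ by monotone convergence. \hfill$\Box$

\section{Main results}

Fix positive numbers $\theta_i,\bar\theta_i$, $i\in S$. In \cite{LMW} they are supplied by an M-matrix hypothesis (Condition 4.1 there), but we need only their positivity. Put $a_1=\min_i\theta_i$, $a_2=\max_i\theta_i$, $a_3=\max_i\bar\theta_i$ and
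\[
U(x,i)=\theta_i|x|^2+\bar\theta_i|x|^{q_1+1},\quad\text{so that}\quad |U_x|=2\theta_i|x|+(q_1+1)\bar\theta_i|x|^{q_1}.
\]
With $f,g$ evaluated at $(x,y,i,t)$, define
\begin{align*}
L'U&=2\theta_i\big(x^Tf+\tfrac12|g|^2\big)+(q_1+1)\bar\theta_i|x|^{q_1-1}\big(x^Tf+\tfrac{q_1}2|g|^2\big)+\sum_j\gamma_{ij}U(x,j),\\
LU&=L'U+U_x(x,i)\,u(x,i,t).
\end{align*}
The next condition is \cite[Condition 4.3]{LMW}.

\begin{Condition}\label{C1}
There are positive constants $\gamma_1,\dots,\gamma_8,\gamma_4',\gamma_5',\gamma_6'$ and a continuous function $W$ with $\gamma_7|x|^{p+q_1-1}\le W(x)\le\gamma_8(|x|^2+|x|^{p+q_1-1})$ such that, for all $x,y,i$,
\[
LU+\gamma_1|U_x|^2+\gamma_2|f|^2+\gamma_3|g|^2\le-\gamma_4|x|^2+\gamma_5|y|^2-W(x)+\gamma_6W(y)
\]
when $I(t)=1$, and
\[
L'U\le\gamma_4'|x|^2+\gamma_5'|y|^2-W(x)+\gamma_6'W(y)
\]
when $I(t)=0$. Moreover $2(\hat\gamma_5\vee\hat\gamma_6)h^*<1\wedge\gamma_4$, where $\hat\gamma_j=\gamma_j\vee\gamma_j'$.
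\end{Condition}

\begin{Condition}\label{C2}
The observation interval satisfies
\[
\delta\le\frac{\sqrt{\gamma_1\gamma_2}}{2L}\wedge\frac{\gamma_1\gamma_3}{2L^2}\wedge\frac1{4L},\qquad
\kappa:=\frac{2L^2}{\gamma_1}(\nu\delta+2L^2\delta^2)<\gamma_4-\hat\gamma_5h^* .
\]
\end{Condition}

Write $h_\varepsilon=h^*e^{\varepsilon\tau}$, and let $\varepsilon,C_4,C_5$ be any positive numbers with
\begin{align}
1+3e^{\varepsilon\delta}&\le8(1-L\delta)^2,\label{e1}\\
\varepsilon a_3/\gamma_7+\hat\gamma_6h_\varepsilon+C_4&\le1,\label{e2}\\
\varepsilon(a_2+a_3)+\hat\gamma_5h_\varepsilon+C_4&\le(\gamma_4-\kappa)\wedge(C_5-\gamma_4').\label{e3}
\end{align}
They exist, because all three inequalities are strict at $\varepsilon=C_4=0$, $C_5=\gamma_4+\gamma_4'$.

For $2\le a\le p+q_1-1$ we have $|x|^a\le|x|^2+W(x)/\gamma_7$. Hence
\begin{gather}
a_1|x|^2\le U(x,i)\le(a_2+a_3)|x|^2+a_3W(x)/\gamma_7,\label{Ub}\\
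2\delta|f|^2+|g|^2\le C_0\big(|x|^2+W(x)+|y|^2+W(y)\big),\label{growth}
\end{gather}
for instance with $C_0=4K^2(1+\frac1{2L})(2\vee\gamma_7^{-1})$. Set $C=0$ if $\theta=T$ or if $T/\delta$ is an integer, and $C=C_0(1+h_\varepsilon)$ otherwise.

\begin{Theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A4} and Conditions \ref{C1} and \ref{C2} hold, and let $\varepsilon,C_4,C_5,C$ be as above. Suppose that
\begin{equation}\label{width}
\Big(1-\frac{a_1\varepsilon}{C_5}\Big)T+\frac{a_1}{C_5}\log(1+b)<\theta\le T,\qquad b:=\frac{2CL^2\delta}{C_4\gamma_1}.
\end{equation}
Then $\mu:=\varepsilon-\frac{C_5}{a_1}(1-\frac\theta T)-\frac1T\log(1+b)$ is positive, and for all initial data and all $\bar q\in[2,q)$ the solution of (\ref{sys}) satisfies
\[
\limsup_{t\to\infty}\frac1t\log\E|x(t)|^{\bar q}\le-\frac{q-\bar q}{q-2}\,\mu<0 .
\]
\end{Theorem}

The proof rests on one lemma. Write $f(t),g(t)$ for the coefficients along the solution, and put
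\begin{gather*}
X(t)=\E|x(t)|^2,\qquad w(t)=\E W(x(t)),\qquad \eta(t)=\E\big(2\delta|f(t)|^2+|g(t)|^2\big),\\
D(t)=u(x_v(t),r(v(t)),t)-u(x(t),r(t),t),\qquad c=2L^2/\gamma_1 .
\end{gather*}
By Theorem \ref{bdd} and (\ref{growth}), the functions $X$, $w$ and $\eta$ are bounded.

\begin{Lemma}\label{error}
In the setting of Theorem \ref{main}, for all $t\ge0$,
\[
\frac1{4\gamma_1}\E|D(t)|^2\le\kappa X(t)+ce^{-\varepsilon\delta}\int_{v(t)}^t\eta(l)\,dl .
\]
\end{Lemma}
\textbf{Proof.} Write $x=x(t)$, $z=x_v(t)$, $X=X(t)$ and $H=\int_{v(t)}^t\eta(l)\,dl$. Let $\chi$ be the indicator of $\{r(t)\ne r(v(t))\}$. The holding times of $r$ are exponential with rates at most $\nu$, so $\E(\chi\,|\,\mathcal F_{v(t)})\le\nu\delta$. Thus $\E(\chi|z|^2)\le\nu\delta\,\E|z|^2$.

If $\chi=0$, then $|D|\le L|x-z|$. If $\chi=1$, then $|D|\le L(|x|+|z|)$. In both cases
\[
|D|^2\le L^2\big(|x-z|^2+4\chi|x||z|\big).
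\]
Since $(1+2\chi)^2=1+8\chi$, Young's inequality gives
\[
2(1+2\chi)|x||z|\le(1+8\nu\delta)|x|^2+\frac{1+8\chi}{1+8\nu\delta}\,|z|^2 .
\]
The last term has expectation at most $\E|z|^2$. Hence $4\E(\chi|x||z|)\le8\nu\delta X+\E(|x|-|z|)^2$, and therefore
\begin{equation}\label{mode}
\E|D|^2\le L^2\big(2\|x-z\|_2^2+8\nu\delta X\big).
\end{equation}

Next integrate (\ref{sys}) over $[v(t),t]$. The integrals of $f$ and $g$ together have $L^2$ norm at most $\sqrt{3H/2}$, by the Cauchy--Schwarz inequality, the It\^o isometry and $(y_1+y_2)^2\le3y_1^2+\frac32y_2^2$. The integral of the control has norm at most $L\delta\|z\|_2\le L\delta(\sqrt X+\|x-z\|_2)$. Using Cauchy--Schwarz once more,
\begin{align*}
(1-L\delta)^2\|x-z\|_2^2&\le\big(\sqrt{3H/2}+L\delta\sqrt X\big)^2\\
&\le\frac{3e^{\varepsilon\delta}+1}8\,\big(4e^{-\varepsilon\delta}H+8L^2\delta^2X\big).
\end{align*}
By (\ref{e1}), $\|x-z\|_2^2\le4e^{-\varepsilon\delta}H+8L^2\delta^2X$. Insert this in (\ref{mode}). \hfill$\Box$

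\medskip
\noindent\textbf{Proof of Theorem \ref{main}.} By the generalized It\^o formula \cite{MY}, the drift of $U(x(t),r(t))$ is at most $L'U$ when $I(t)=0$. When $I(t)=1$ it is at most
\[
LU+U_xD\le LU+\gamma_1|U_x|^2+\frac{|D|^2}{4\gamma_1}.
\]
Condition \ref{C2} gives $\gamma_2|f|^2+\gamma_3|g|^2\ge c\delta(2\delta|f|^2+|g|^2)$. Apply It\^o's formula to $e^{\varepsilon t}U(x(t),r(t))$ and use Condition \ref{C1}, (\ref{Ub}) and Lemma \ref{error}. This yields
\begin{align*}
a_1e^{\varepsilon t}X(t)&\le U(\xi(0),r_0)+cR(t)-\Big(1-\frac{\varepsilon a_3}{\gamma_7}\Big)\int_0^te^{\varepsilon s}w(s)\,ds\\
&\quad+\int_0^te^{\varepsilon s}\big[\varepsilon(a_2+a_3)-(\gamma_4-\kappa)I(s)+\gamma_4'(1-I(s))\big]X(s)\,ds\\
&\quad+\int_0^te^{\varepsilon s}(\hat\gamma_5X+\hat\gamma_6w)(s-h(s))\,ds,
\end{align*}
where
\[
R(t)=\int_0^tI(s)\Big(\int_{v(s)}^se^{\varepsilon l}\eta(l)\,dl-\delta e^{\varepsilon s}\eta(s)\Big)ds .
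\]
Here the local martingale is removed by stopping at $\sigma_k$. One lets $k\to\infty$ before using Lemma \ref{error}, by Fatou's lemma on the left and by dominated convergence and Theorem \ref{bdd} on the right.

Apply Lemma \ref{lag} to the delayed terms and use (\ref{e2}) and (\ref{e3}). The function
\[
Y(t):=a_1e^{\varepsilon t}X(t)+C_4\int_{-\tau}^te^{\varepsilon s}\big(X(s)+w(s)\big)ds
\]
then satisfies, with a constant $M$ independent of $t$,
\begin{equation}\label{Y}
Y(t)\le M+\frac{C_5}{a_1}\int_0^t(1-I(s))Y(s)\,ds+cR(t).
\end{equation}

Exchange the order of integration in $R(t)$. For fixed $l$, the set of $s$ with $v(s)\le l\le s$ has length at most $\delta$. So the negative term of $R(t)$ absorbs all $l$ with $I(l)=1$. If $I(l)=0$ and $v(s)\le l\le s$ for some $s\in[nT,nT+\theta)$, then $l<nT\le s$, and so $l\in[v(nT),nT)$. Hence
\begin{equation}\label{R}
cR(t)\le c\delta\sum_{0<nT<t}\int_{v(nT)}^{nT}(1-I(l))e^{\varepsilon l}\eta(l)\,dl\le b\sum_{0<nT<t}Y(nT).
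\end{equation}
For the second inequality, note that the integrals vanish if $\theta=T$ or $T/\delta$ is an integer. Otherwise, (\ref{growth}) and Lemma \ref{lag} give $\int_0^{nT}e^{\varepsilon l}\eta(l)\,dl\le CY(nT)/C_4$.

Insert (\ref{R}) in (\ref{Y}) and call the resulting right side $Z(t)$, so that $Y\le Z$. Between multiples of $T$, $Z$ is absolutely continuous with $Z'\le\frac{C_5}{a_1}(1-I)Z$ almost everywhere. At positive multiples, $Z(nT+)\le(1+b)Z(nT)$. Each period ends with its rest interval, so $\int_0^t(1-I(s))\,ds\le(1-\theta/T)t$. Therefore
\[
a_1e^{\varepsilon t}X(t)\le Z(t)\le M(1+b)^{t/T}\exp\Big(\frac{C_5}{a_1}\Big(1-\frac\theta T\Big)t\Big),
\]
that is, $a_1X(t)\le Me^{-\mu t}$. The lower bound on $\theta$ in (\ref{width}) says exactly that $\mu>0$. Finally, H\"older's inequality gives
\[
\E|x(t)|^{\bar q}\le X(t)^{\frac{q-\bar q}{q-2}}\big(\E|x(t)|^q\big)^{\frac{\bar q-2}{q-2}},
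\]
and the last factor is bounded by Theorem \ref{bdd}. \hfill$\Box$

\medskip
It remains to compare the statement with \cite[Theorem 4.5]{LMW}. After the square root is cleared, the sampling bound printed there (Condition 4.4) reads
\begin{equation}\label{printed}
\delta<\frac{\sqrt{\gamma_1\gamma_2}}{2L}\wedge\frac{\gamma_1\gamma_3}{2L^2},\qquad
4\nu\delta+4\gamma_1\delta^2<\frac12\wedge\frac{\gamma_1(\gamma_4-\gamma_5)}{L^2}.
\end{equation}
In the last step of \cite[(4.28)]{LMW}, the coefficient $4L^4\delta^2/\gamma_1$ of $\E|x(v(t))|^2$ is carried forward as $2L^2\delta^2$. Correcting it replaces $\gamma_1\delta^2$ by $2L^2\delta^2$, and (\ref{printed}) becomes
\begin{equation}\label{corrected}
\delta<\frac{\sqrt{\gamma_1\gamma_2}}{2L}\wedge\frac{\gamma_1\gamma_3}{2L^2},\qquad
4\nu\delta+8L^2\delta^2<\frac12\wedge\frac{\gamma_1(\gamma_4-\gamma_5)}{L^2}.
\end{equation}

\begin{Corollary}\label{cor}
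Let Assumptions \ref{A1}--\ref{A4} and Condition \ref{C1} hold. Then Condition \ref{C2} holds, and so Theorem \ref{main} applies, in each of the following cases:
\begin{itemize}
\item[(i)] $\delta$ satisfies (\ref{corrected});
\item[(ii)] $\delta$ satisfies (\ref{printed}), and $2L^2\gamma_2\le\gamma_4-2\hat\gamma_5h^*$.
\end{itemize}
The inequality in (ii) can always be arranged by decreasing $\gamma_2$, which preserves Condition \ref{C1}.
\end{Corollary}
\textbf{Proof.} In case (i), $L\delta<1/4$ and $\kappa<\gamma_4/2<\gamma_4-\hat\gamma_5h^*$.

In case (ii), $\kappa<\gamma_4/2+L^2\gamma_2\le\gamma_4-\hat\gamma_5h^*$. To get $L\delta\le1/4$, it suffices to show $\gamma_1\gamma_2\le1/4$. Take $t=0$, $y=0$ in Condition \ref{C1} and let $|x|\to\infty$. We have $LU\ge-|U_x||f|-O(|x|^{q_1+1})$ and $\gamma_2|f|^2-|U_x||f|\ge-|U_x|^2/(4\gamma_2)$. Hence
\[
\Big(\gamma_1-\frac1{4\gamma_2}\Big)|U_x|^2\le O(|x|^{q_1+1}).
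\]
Since $|U_x|^2$ grows like $|x|^{2q_1}$ and $q_1>1$, the claim follows. \hfill$\Box$

\begin{Remark}\label{compare}\upshape
The control widths and rates of \cite{LMW} are recovered as well. With the coefficient corrected, the proof there uses constants $\varepsilon$, $\tilde C_4=(\hat\gamma_5\vee\hat\gamma_6)h_\varepsilon$ and $C_5$ that satisfy
\begin{gather*}
2\varepsilon\delta\le1-16L^2\delta^2,\qquad \varepsilon a_3/\gamma_7+\hat\gamma_6h_\varepsilon+\tilde C_4\le1,\\
\varepsilon(a_2+a_3)+\gamma_5h_\varepsilon+\tilde C_4\le\gamma_4-2\kappa,\qquad
\varepsilon(a_2+a_3)+\gamma_5'h_\varepsilon+\tilde C_4\le C_5-\gamma_4'.
\end{gather*}
The first inequality gives (\ref{e1}), because it implies $\varepsilon\delta\le1/2$ and
\[
1+3e^{\varepsilon\delta}\le4+4\varepsilon\delta\le6-32L^2\delta^2\le8(1-L\delta)^2 .
\]
The others give (\ref{e2}) and (\ref{e3}) for the same $\varepsilon$ and $C_5$, with $C_4=\tilde C_4-|\gamma_5-\gamma_5'|h_\varepsilon>0$. Then (\ref{width}) is the interval of \cite{LMW}, and $\mu$ is at least the rate found there, once the unspecified growth constant in their logarithmic term is given the value $C\tilde C_4/C_4$.

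As in \cite{LMW}, widths $\theta<T$ are available when $\log(1+b)<\varepsilon T$, which holds for small $\delta$. Here the logarithmic term disappears when $T/\delta$ is an integer, and $\theta,T$ need not be multiples of $\tau$.
\end{Remark}

\section{Two examples}

\textbf{Example 1.} We show that (\ref{printed}) alone does not imply stability. Identify $\R^2$ with $\mathbb C$, and take $N=1$, $h\equiv\tau$, $g=0$,
\[
f=(1-|x|^2)x,\qquad u=\lambda x,\qquad \lambda=-3+99\,\mathrm i,\qquad \delta=10^{-3}.
\]
Assumptions \ref{A1}--\ref{A4} hold with $h^*=1$, $q_1=3$, $q_2=q_3=q_4=1$, $p=4$, $q=7$, $K=K'=\alpha_1=1$, $\alpha_2=1/2$ and $L=100$. Since $x^T(f+u)=-2|x|^2-|x|^4$, \cite[Condition 4.1]{LMW} holds with $k_{11}=k_{21}=-2$, $\beta_{11}=\beta_{21}=1$ and arbitrarily small coefficients for the delayed terms. It gives $\theta_1=1/4$ and $\bar\theta_1=1/8$. With $s=|x|^2$,
\[
LU+\tfrac12|U_x|^2+\tfrac18|f|^2=-\tfrac34s-\tfrac32s^2-\tfrac14s^3,\qquad L'U=\tfrac12s-\tfrac12s^3 .
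\]
So Condition \ref{C1} holds with $W=|x|^6/4$, $\gamma_1=\gamma_4'=1/2$, $\gamma_2=1/8$, $\gamma_3=100$, $\gamma_4=3/4$, and all other constants equal to $1/4$. The bound (\ref{printed}) holds too, since $10^{-3}<\frac1{800}\wedge\frac1{400}$ and $2\cdot10^{-6}<2.5\cdot10^{-5}$.

Let $T$ and $\theta$ be arbitrary, and let $\xi(0)\ne0$. Put $x_k=x(k\delta)$ and $A_k(t)=\int_{k\delta}^t(1-|x(l)|^2)\,dl$. Variation of constants gives
\[
x_{k+1}=e^{A_k((k+1)\delta)}(1+\lambda\omega_k)x_k,\qquad \omega_k=\int_{k\delta}^{(k+1)\delta}I(t)e^{-A_k(t)}dt\in\R .
\]
For real $\omega$ we have $|1+\lambda\omega|^2=1-6\omega+9810\,\omega^2\ge1089/1090$. Hence $x_k\ne0$ for all $k$. If $x(t)$ tended to $0$, we would get
\[
\liminf_{k\to\infty}\frac{|x_{k+1}|^2}{|x_k|^2}\ge\frac{1089}{1090}\,e^{0.002}>1,
\]
which contradicts $x_k\to0$. So no control width stabilizes this deterministic system.

\medskip
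\noindent\textbf{Example 2.} Consider the two-mode equation of \cite[Section 5]{LMW}. We take the constants reported there as given:
\begin{gather*}
T=1,\quad \delta=10^{-5},\quad \tau=0.2,\quad h^*=800/399,\quad L=9,\quad \nu=2,\\
(a_1,a_2,a_3)=(0.063,\,0.067,\,0.0336),\quad (\gamma_1,\gamma_2,\gamma_3)=(1,\,0.001,\,0.002),\\
\gamma_4\approx0.9813,\quad \gamma_4'=0.13,\quad \hat\gamma_5=0.06143,\quad \hat\gamma_6\approx0.1232,\quad \gamma_7\approx1.3929 .
\end{gather*}
Both cases of Corollary \ref{cor} apply, with $\kappa<0.0033$ and $C=0$. The choice $\varepsilon=5.5$, $C_4=0.005$, $C_5=1.06$ satisfies (\ref{e1})--(\ref{e3}). Theorem \ref{main} then gives exponential stability for $\theta>0.674$, compared with $\theta>0.8089$ in \cite{LMW}.

\section{Concluding Remark}

Once its sampling bound is corrected, the criterion of Lan, Meng and Wang follows from a moment bound, Lemma \ref{error} and the scalar inequality (\ref{Y}). The sampling errors are absorbed by the dissipation, except on observation intervals that contain an activation of the control. Each such interval costs a factor $1+b$.

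\begin{thebibliography}{99}

\bibitem{DM} H. Dong and X. Mao, Advances in stabilization of highly nonlinear hybrid delay systems, Automatica 136 (2022), 110086.

\bibitem{Fei} C. Fei, W. Fei, X. Mao, D. Xia and L. Yan, Stabilization of highly nonlinear hybrid systems by feedback control based on discrete-time state observations, IEEE Trans. Automat. Control 65 (2020), 2899--2912.

\bibitem{Jiang} Y. Jiang, L. Hu, J. Lu, W. Mao and X. Mao, Stabilization of hybrid systems by intermittent feedback controls based on discrete-time observations with a time delay, IET Control Theory Appl. 15 (2021), 2039--2052.

\bibitem{LMW} G. Lan, F. Meng and G. Wang, Stabilization of highly nonlinear hybrid stochastic differential delay equations by periodically intermittent feedback controls based on discrete time observations with asynchronous switching, arXiv:2603.18367 (2026).

\bibitem{LXF} W. Li, H. Xu, C. Fei, X. Mao and W. Fei, Aperiodically delay intermittent control for L\'evy noise driven highly nonlinear stochastic hybrid systems based on discrete-time observations, IEEE Trans. Automat. Control (2025).

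\bibitem{LMMY} X. Li, X. Mao, D. S. Mukama and C. Yuan, Delay feedback control for switching diffusion systems based on discrete time observations, SIAM J. Control Optim. 58 (2020); arXiv:2001.04593.

\bibitem{LDM} Y. Li, R. Dong and X. Mao, Discrete-time feedback control for highly nonlinear hybrid stochastic systems with non-differentiable delays, Systems Control Lett. (2023).

\bibitem{Mao} X. Mao, Stabilization of continuous-time hybrid stochastic differential equations by discrete-time feedback control, Automatica 49 (2013), 3677--3681.

\bibitem{MY} X. Mao and C. Yuan, Stochastic Differential Equations with Markovian Switching, Imperial College Press, 2006.

\bibitem{SP} A. M. Samoilenko and N. A. Perestyuk, Impulsive Differential Equations, World Scientific, 1995.

\bibitem{Sun} K. Sun, Y. Wang, S. Zhou, W. Lin and X. Mao, High-probability sampled-data stabilization of general nonlinear stochastic systems, arXiv:2609.27345 (2026).

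\bibitem{XM1} H. Xu and X. Mao, Advances in discrete-state-feedback stabilization of highly nonlinear hybrid systems by Razumikhin technique, IEEE Trans. Automat. Control 68 (2023), 6098--6113.

\bibitem{XM2} H. Xu and X. Mao, Razumikhin technique for stabilisation of highly nonlinear hybrid systems by bounded discrete-time state feedback control working intermittently, Numer. Algebra Control Optim. 14 (2024), 669--687.

\bibitem{You} S. You, W. Liu, J. Lu, X. Mao and Q. Qiu, Stabilization of hybrid systems by feedback control based on discrete-time state observations, SIAM J. Control Optim. 53 (2015), 905--925.

\end{thebibliography}

\end{document}
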